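# A Tight Tower Bound for Event-Driven Receding Horizon Estimation on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the event-driven receding horizon controller of Welikala and Cassandras, under which mobile agents visit the nodes (targets) of a network to estimate their scalar states, and ask how badly it can neglect a target. We assume that the network is a strongly connected directed graph, no target is asymptotically stable, the parameters lie in a fixed range, and the planning horizon has a fixed upper bound exceeding every travel time. For any number of agents, every error covariance is shown to stay bounded and to be ultimately at most $\exp^{(b+2)}(CM)$, a tower of $b+2$ exponentials. Here $M$ is the number of targets and $b$ is the number of slow targets, such as random walks, that a path between two targets can be forced to cross. This bound is tight up to the constant $C$. For all large $n$ and $b\le n$, we construct a single-agent network with $M=3n+5b$, unit travel times and identical sensors, on which the long-run mean error is at least $\exp^{(b+2)}(M/24)$, although a fixed tour achieves $e^{O(M^2)}$. Finally, one stable target can destroy boundedness altogether.

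## I. Introduction

This paper studies the closed-loop behavior of a team of mobile sensors (*agents*) that estimate the states of a finite set of *targets*. The error covariance of a target decreases while an agent dwells there and increases otherwise. In the event-driven receding horizon control (RHC) method of [1], each agent looks one visit ahead and maximizes the fraction of its neighborhood's accumulated covariance that accrues under observation.

This objective has an unusual feature. The reward for visiting a target is only *logarithmic* in its covariance. A target whose uncertainty grows exponentially therefore gains priority linearly in time, while a random walk gains priority only logarithmically. An agent also sees nothing beyond its neighbors. It is thus natural to ask whether a target can be starved, and how the answer depends on the targets that lie on the way to it.

The work in [1], which builds on the deterministic setting of [2], analyzes the individual optimization problems and evaluates the closed loop by simulation. It leaves global guarantees open. Related guarantees concern different methods. The schedules in [3] are periodic and computed off-line, and the bound in [4] concerns the reward collected in one planning problem. The greedy scheduler of [5] keeps the covariance bounded whenever possible, but has no travel constraints.

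The closest results concern local patrolling rules. Moving to the least recently visited neighbor gives finite revisit times [6]. These times can be exponential in the graph size, for both the edge [7] and the vertex [8] versions of the rule. We borrow two ideas from this literature: chaining gadgets that each turn back a fraction of the traffic [7], [8], and propagating a visit bound along a path [8]. In those models, a visit resets a clock and all clocks run at the same rate. Under RHC, a visit may reduce a covariance very little, priorities grow on different scales, and agents can block one another.

The contributions of this paper are as follows. All concern scalar targets and a fixed horizon bound.

First, under Assumption 1 below, which excludes stable targets, we prove that RHC keeps all covariances bounded for any number of agents (Theorem 1). To our knowledge, this is the first closed-loop guarantee for this controller. It does not need the unimodality conjectured in [1].

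Second, we determine the worst-case ultimate bound over directed networks to be $\exp^{(b+2)}(\Theta(M))$, for the sizes $M=3n+5b$ with $n$ large and $b\le n$ (Theorems 1 and 2). Each unavoidable slow target can thus cost exactly one more exponential. Taking $b=M/8$, no tower of fixed height bounds the error of RHC, or its ratio to the optimal error.

Third, a four-target example shows that boundedness can fail once a stable target is allowed (Remark 1).

Section II specifies the closed loop and Section III collects preliminary estimates. Section IV derives properties of the agents' decisions. The upper and lower bounds are proved in Sections V and VI, and Section VII concludes.

## II. Problem Formulation

**a) Network and Targets:** The $M\ge2$ targets form the vertex set $\mathcal V$ of a strongly connected directed graph without loops. Traversing the edge $(i,j)$ takes time $\rho_{ij}$. There are $N\ge1$ agents, initially at distinct targets. The Kalman–Bucy error covariance of target $i$ obeys

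$$\dot\Omega_i=2A_i\Omega_i+Q_i-\eta_iG_i\Omega_i^2, \tag{1}$$

where $\eta_i=1$ if an agent resides at $i$ and $\eta_i=0$ otherwise. The global objective is $J_T=\frac1T\int_0^T\sum_i\Omega_i\,dt$. The planning horizon is bounded by a constant $H$, as in the simulations of [1].

**Assumption 1:** For some $\kappa\ge2$, we have $0\le A_i\le\kappa$, $H\le\kappa$, and $Q_i,\ G_i,\ \rho_{ij},\ H-\rho_{ij}\in[1/\kappa,\kappa]$. Moreover,

$$\Omega_i(0)\ge\Omega_{i,ss}\triangleq\Big(A_i+\sqrt{A_i^2+Q_iG_i}\Big)\Big/G_i .$$

Every instance with $A_i\ge0$ and $H>\max\rho_{ij}$ satisfies the first part for some $\kappa$. The second part is also assumed in [1]. Throughout, $C$ denotes a positive constant that depends only on $\kappa$ and may change between occurrences. We write $\exp^{(k)}$ for the $k$-fold iterate of $\exp$.

**b) Depth:** Target $i$ is *fast* if $A_i\ge1/\kappa$ and *slow* otherwise. The *depth* $b$ of the network is the least integer such that every target can be reached from every other by a directed path with at most $b$ slow interior targets.

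**c) Local Objective:** A target is *covered* if an agent resides there or is traveling to it. Let $\mathcal N_i(t)$ be the set of uncovered out-neighbors of $i$.

A *plan* for an agent at $i$ consists of a dwell-time $u\ge0$ at $i$, a next target $j\in\mathcal N_i(t)$, and a dwell-time $v\ge0$ at $j$, with $u+v\le H-\rho_{ij}$. The covariances of $\{i\}\cup\mathcal N_i(t)$ are predicted over $[t,t+u+\rho_{ij}+v]$ assuming no other visits. Let $P$ and $B$ be the sums of their integrals over the observed and unobserved periods, respectively. The objective of [1] is to minimize $-P/(P+B)$, that is, to maximize $P/B$.

**d) Closed Loop:** Following [1], an agent solves two receding horizon control problems (RHCPs).

- **RHCP1** optimizes $(u,j,v)$. It is solved initially, on each arrival, and whenever $\mathcal N_i(t)$ changes while the agent resides at $i$. The agent then dwells for time $u$, unless it has to re-solve first.
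- **RHCP2** optimizes $(j,v)$ with $u=0$. It is solved when the dwell-time expires, and the agent immediately leaves for the resulting $j$.

We fix two details left implicit in [1]. If $\mathcal N_i(t)$ is empty, the agent stays and observes. Simultaneous departures are processed one at a time, in any order, and the affected agents re-solve RHCP1 after each one. Since travel times are at least $1/\kappa$, there are finitely many events in any bounded interval.

RHCP2 is solved exactly. For RHCP1 we allow more freedom. For each $j$, the agent may use any feasible $(u,v)$ satisfying the first-order condition

$$B\,\partial P\le P\,\partial B\quad\text{for every feasible directional derivative }\partial. \tag{2}$$

It then selects the candidate with the largest $P/B$. This includes global maximizers as well as the stationary points sought by projected gradient descent in [1].

## III. Preliminary Results

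Define the *level* of target $i$ as $x_i\triangleq1+\log(\kappa\Omega_i)$, and let $\mu\triangleq2\kappa^2$. By (1),

$$\dot x_i=2A_i+Q_i/\Omega_i-\eta_iG_i\Omega_i. \tag{3}$$

**Lemma 1:** Under Assumption 1, the following hold.

(a) $\Omega_i\ge\Omega_{i,ss}\ge1/\kappa$, $x_i\ge1$ and $\dot x_i\le\mu$.

(b) An unobserved covariance increases. After an unobserved period of length $\tau$, we have $x_i\ge2A_i\tau$ and $\Omega_i\ge\tau/\kappa$.

(c) An observed covariance does not increase. After an observed period of length $\tau$, we have $\Omega_i\le C(1+1/\tau)$.

(d) If $i$ is observed on $[s,s+\tau]$, then

$$0\le G_i\int_s^{s+\tau}\Omega_i\,dt-\big(x_i(s)-x_i(s+\tau)\big)\le\mu\tau .$$

The derivative of this integral with respect to $x_i(s)$ lies in $[0,1/G_i]$.

*Proof:* The value $\Omega_{i,ss}$ is the positive equilibrium of (1) under observation. Together with (1) and (3), this gives (a) and (b). Under observation, $y=\Omega_i-\Omega_{i,ss}\ge0$ satisfies $\dot y\le-G_iy^2$, which gives (c).

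Integrating (3) gives the inequalities in (d). The sensitivity $\xi(t)=\partial x_i(t)/\partial x_i(s)$ is positive and satisfies $\xi(s)=1$ and $\dot\xi=-(Q_i/\Omega_i+G_i\Omega_i)\xi$. Hence the derivative $\int\Omega_i\xi\,dt$ lies between $0$ and $-G_i^{-1}\int\dot\xi\,dt\le1/G_i$. ∎

Part (d) is the logarithmic reward mentioned earlier. It reflects the classical relation between filtering error and mutual information [9].

For a plan made at time $t$, let $\omega$ be the predicted covariance of $i$ after the dwell-time $u$. Let $\zeta$ be the predicted covariance of $j$ at the end of the plan. Set

$$\Sigma=\sum_{k\in\mathcal N_i(t)}\Omega_k(t),\qquad z=\max_{k\in\mathcal N_i(t)}x_k(t).$$

**Lemma 2:** With levels evaluated at time $t$, every plan satisfies

$$(\omega+\Sigma)/\kappa\le B\le C(\omega+\Sigma), \tag{4}$$

$$x_j\le\kappa P+\log\zeta+C,\qquad P\le C(x_i+x_j), \tag{5}$$

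$$\omega\le\partial_uP\le\omega+C,\qquad\partial_vP=\zeta, \tag{6}$$

$$\Sigma-C\omega^2\le\partial_uB\le C\Sigma,\qquad0\le\partial_vB\le C(\omega+\Sigma). \tag{7}$$

If $u=0$, then also $P\le Cx_j$.

*Proof:* Let $\varphi_k(y,\sigma)$ be the unobserved solution of (1) started at $y$. For $y\ge1/\kappa$ and $\sigma\le H$, it lies in $[y,Cy]$, and $\partial_y\varphi_k=e^{2A_k\sigma}\le C$. With $\rho=\rho_{ij}$,

$$B=\int_0^{\rho+v}\varphi_i(\omega,\sigma)d\sigma+\int_0^{u+\rho}\varphi_j(\Omega_j,\sigma)d\sigma+\sum_{k\in\mathcal N_i(t)\setminus\{j\}}\int_0^{u+\rho+v}\varphi_k(\Omega_k,\sigma)d\sigma .$$

This gives (4). It also gives (7), because $-G_i\omega^2\le d\omega/du\le0$.

The level of $j$ on arrival lies in $[x_j,x_j+\mu H]$, and its derivative in $u$ lies in $[0,\mu]$. Lemma 1(d) now gives (5), (6) and the last assertion. ∎

## IV. Properties of the RHCP Solutions

A *move* is a departure of an agent. It occurs at the departure instant and *enters* its destination, which becomes covered at that instant. The *height* of a move is the level of its destination at that instant.

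**Lemma 3:** Under Assumption 1, there is a constant $K\ge1$, depending only on $\kappa$, with the following properties.

(a) A move out of $i$ at time $t$ has height at least $x_k(t)/K$ for every $k\in\mathcal N_i(t)$.

(b) If an agent enters $i$ by a move of height $h$ and leaves by a move of height $h'$, then $\Omega_i\le K\max\{h,h'\}$ when it leaves.

(c) Suppose that $i$ is covered at time $s$, and that an out-neighbor $k$ is uncovered with $x_k\ge K$ throughout $[s,s+3\kappa]$. Then a move out of $i$ occurs in that interval.

*Proof:* (a) In RHCP2, all plans have the same $\omega$. By (4), their values of $B$ agree up to a factor $C$. Consider the plan that visits a neighbor of level $z$ with the largest feasible $v$. It has $\zeta\le C$ by Lemma 1(c), so $z\le C(P+1)$ by (5). The optimal plan has at least the same ratio $P/B$, so it also satisfies $z\le C(P+1)$. Since it has $P\le Cx_j$ and $x_j\ge1$, we get $z\le Cx_j$.

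(b) Consider the plan selected in the last RHCP1, at time $s$, before the departure at $t=s+u$. We claim that $\omega\le C(P+1)$. There are three cases.

- If $u\ge1/(2\kappa)$, the claim follows from Lemma 1(c).
- If $u+v<H-\rho_{ij}$, the direction $(1,0)$ is feasible. Then (2), (4), (6) and (7) give $\omega\le(P/B)\partial_uB\le CP$.
- Otherwise $v>1/(2\kappa)$, so $\zeta\le C$ and the direction $(1,-1)$ is feasible. Then $\omega-\zeta\le(P/B)(\partial_uB-\partial_vB)\le CP$.

By (5), it follows that $\Omega_i(t)=\omega\le C(x_i(s)+z(s))$. Lemma 1 gives $x_i(s)\le h+\mu H$. The set $\mathcal N_i$ does not change between $s$ and the departure, so $z(s)\le z(t)\le Ch'$ by (a). This proves (b).

(c) Suppose that no such move occurs. The agent reaches $i$ by time $s+\kappa$, so $\Omega_i\le C$ from time $s'=s+\kappa+1$ on. The dwell-time in force at $s'$ expires by $s'+H\le s+3\kappa$, unless RHCP1 is re-solved first. It therefore suffices to show that any RHCP1 solved in $[s',s+3\kappa]$ returns $u=0$. The agent then leaves at that instant, since only finitely many re-solves can intervene.

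In such an RHCP1, every plan has $\omega\le C$, and hence $\Sigma/\kappa\le B\le C\Sigma$. Consider the candidate for a neighbor of level $z$. We claim that $\zeta\le C(P+1)$.

- If $v\ge1/(2\kappa)$, this follows from Lemma 1(c).
- If $u+v<H-\rho_{ij}$, the direction $(0,1)$ in (2) gives $\zeta\le CP$.
- Otherwise $u>0$, and the direction $(-1,1)$ gives $\zeta-\omega-C\le(P/B)(\partial_vB-\partial_uB)\le CP$.

Thus (5) gives $z\le C(P+1)$ for this candidate. As in (a), the same bound holds for the selected plan.

If the selected plan had $u>0$, the direction $(-1,0)$ would give $P\,\partial_uB\le B\,\partial_uP$, that is, $P(\Sigma-C)\le C\Sigma$. For large $K$, the quantity $\Sigma\ge e^{K-1}/\kappa$ is large, so this forces $P\le C$ and hence $z\le C$. This contradicts $z\ge K$ once $K$ is large enough. ∎

The next lemma gives an exact comparison in a symmetric situation. It holds for any signs of the $A_i$.

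**Lemma 4:** Let $j,k\in\mathcal N_i(t)$ have equal values of $Q$ and of $G$, and let $\rho_{ij}=\rho_{ik}<H$. If $A_k\ge A_j$ and $\Omega_k(t)>\Omega_j(t)$, then RHCP2 does not select $j$.

*Proof:* Plans with $v=0$ have $P=0$ and are not optimal, so fix $v>0$. By comparison of solutions of (1), the plan $(k,v)$ has strictly larger $P$ than the plan $(j,v)$. Its value of $B$ is smaller by

$$\int_{\rho_{ij}}^{\rho_{ij}+v}\big[\varphi_k(\Omega_k,\sigma)-\varphi_j(\Omega_j,\sigma)\big]d\sigma\ge0 .\qquad∎$$

**Remark 1:** The restriction $A_i\ge0$ cannot simply be dropped. Take the two-way path $1-2-3-4$ with $\rho_{ij}=Q_i=G_i=1$ and $H>1$. Let $A_3=-1$ and $A_1=A_2=A_4=1/2$, and start one agent at target 1. Choose $\Omega_i(0)>\Omega_{i,ss}$ for all $i$, with $\Omega_3(0)<1/2$. Then $\Omega_3<1/2<\Omega_1$ at all times. By Lemma 4, the agent never enters target 3, so $\Omega_4\to\infty$.

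## V. An Upper Bound on the Error Covariances

A time interval is *$\theta$-quiet* if no move of height at least $\theta$ occurs in it. Let $F(y)=e^{y/2}$, and let $F^l$ be its $l$-fold iterate. Note that $F(y)>y$. We fix a sufficiently large constant $\theta_*\ge\max\{K,8\}$, depending only on $\kappa$. Assumption 1 is in force throughout this section.

**Lemma 5:** Let $\theta\ge\theta_*$, and let $\Lambda\ge1$ be an integer. Let $W$ be an $F^\Lambda(\theta)$-quiet closed interval of length $\theta/(4\mu)$. Then there are a $\theta$-quiet open interval $I\subset W$ and a set $\mathcal D$ of targets such that

$$|I|\ge\frac{|W|}{(2|\mathcal D|\Lambda^2+2)^2}.$$

Every target in $\mathcal D$ is entered during $W$ and has level at least $\theta/2$ throughout $I$.

*Proof:* Call a move in $W$ *high* if its height $h$ is at least $\theta$. Its *rank* is the integer $l\in\{0,\dots,\Lambda-1\}$ with $F^l(\theta)\le h<F^{l+1}(\theta)$.

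Suppose that the last $q$ high moves enter $p$ distinct targets. We show that $q\le2p\Lambda^2$. Each of these moves, say of rank $l$, is of one of three kinds.

1. *The agent makes no further move in $W$.* Its destination stays covered to the end of $W$, so there are at most $p$ such moves.
2. *The agent's next move is in $W$ and has height below $F^{l+1}(\theta)$.* By Lemma 3(b), the target is left at level at most $F^l(\theta)/2+C$. During the rest of $W$, its level rises by at most $\theta/4$, so it stays below $F^l(\theta)$. There is thus at most one such move for each target and rank, and at most $p\Lambda$ in total.
3. *The agent's next move is high and has a larger rank.*

Following an agent's moves, at most $\Lambda-1$ consecutive moves of the third kind lead to a move of the first or second kind. Hence $q\le\Lambda(p+p\Lambda)\le2p\Lambda^2$.

The high moves split $W$ into open intervals, some possibly empty. Index each interval by the number $q$ of high moves that follow it. Since $\sum_{q\ge0}(q+2)^{-2}<1$, one of them has length at least $|W|/(q+2)^2$. Let $I$ be this interval, and let $\mathcal D$ consist of the destinations of the $q$ later high moves. Each of these has level at least $\theta$ at a later time in $W$. Its level is therefore at least $\theta-\mu|W|\ge\theta/2$ throughout $I$. ∎

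**Lemma 6:** Let $(s_0,s_1)$ be $\theta$-quiet, with $\theta\ge\theta_*$, and suppose that $x_k\ge K\theta$ throughout it. Then $k$ and all its in-neighbors are uncovered throughout $[s_0+4\kappa,s_1-4\kappa]$.

*Proof:* No move enters $k$ during $(s_0,s_1)$. An agent covering $k$ at time $s_0$ arrives by $s_0+\kappa$. By Lemma 1(c), it cannot stay for a full time unit within the interval. So $k$ is uncovered on $[s_0+2\kappa,s_1)$.

Suppose that an in-neighbor of $k$ is covered at some time in $[s_0+4\kappa,s_1-4\kappa]$. By Lemma 3(c), a move out of it occurs within time $3\kappa$. By Lemma 3(a), this move has height at least $\theta$, a contradiction. ∎

**Theorem 1:** Under Assumption 1, for any number of agents on a network of depth $b$,

$$\limsup_{t\to\infty}\max_i\Omega_i(t)\le\exp^{(b+2)}(CM),$$

$$\sup_{t\ge0}\max_i\Omega_i(t)\le\max\Big\{\exp^{(b+2)}(CM),\ e\kappa\max_i\Omega_i(0)^2\Big\}.$$

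*Proof:* The main part of the proof establishes the following claim.

*Claim.* If all levels are at most $X$ on $[t-X/(2\mu),t]\subset[0,\infty)$, and $x_k(t)\ge X/2$ for some $k$, then $X\le\exp^{(b+1)}(CM)$.

We may assume that $X$ exceeds a large constant. The idea is to find shorter and shorter intervals on which more and more targets are uncovered. This process must stop, because some target is covered at every time.

*Step 1: Nested intervals.* We construct numbers $\theta_r\ge\theta_*$, nested intervals $W_0\supset I_0\supset W_1\supset I_1\supset\cdots$, and sets $S_r$ such that:

- $|W_r|=\theta_r/(4\mu)$, and $W_r$ is $F^2(\theta_r)$-quiet;
- every target in $S_r$ has level at least $K\theta_r$ throughout $W_r$;
- $I_r$ and $\mathcal D_r$ are given by Lemma 5 with $\Lambda=2$.

Writing $\ell_r=|I_r|$ and $p_r=|\mathcal D_r|$, these properties imply

$$\ell_r\le\theta_r\le4\mu(8p_r+2)^2\ell_r. \tag{8}$$

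Start with $S_0=\{k\}$, $\theta_0=X/(4K)$, and $W_0$ ending at $t$. The required properties hold because $\dot x_k\le\mu$ and $F^2(\theta_0)>X$.

Let $\ell_*=C_1M^2$, where $C_1$ is a large constant. Stop if $\ell_r<\ell_*$. Otherwise, let $S_r^+$ consist of $S_r$ and all its in-neighbors. By Lemma 6, all of $S_r^+$ is uncovered on the middle half of $I_r$. In particular,

$$S_r^+\ne\mathcal V. \tag{9}$$

By Lemma 1(b), on the third quarter of $I_r$, every target in $S_r^+$ has level at least $\frac12\log\ell_r$. Every fast one has level at least $\ell_r/(2\kappa)$. We now make one of two steps.

- *Linear step.* If $S_r^+\setminus S_r$ contains fast targets, add them to $S_r$ to form $S_{r+1}$. Set $\theta_{r+1}=\ell_r/(2\kappa K)$.
- *Logarithmic step.* Otherwise, set $S_{r+1}=S_r^+$ and $\theta_{r+1}=(\log\ell_r)/(2K)$.

In both cases $\theta_*\le\theta_{r+1}\le\ell_r/2\le\theta_r/2$. Place $W_{r+1}$ in the third quarter of $I_r$. The level condition then holds for $S_{r+1}$. For large $C_1$, (8) gives

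$$\theta_r\le\ell_r^2\le\exp\big(\tfrac12\ell_r^{1/(4K)}\big)\le F^2(\theta_{r+1}).$$

Since $I_r$ is $\theta_r$-quiet, $W_{r+1}$ is $F^2(\theta_{r+1})$-quiet, as required.

*Step 2: Counting the steps.* By (9) and strong connectivity, $S_r$ grows at every step. The construction therefore stops at some index $R<M$.

Suppose that $q$ logarithmic steps have been made and that $S_r^+\setminus S_r$ contains no fast target. Then $S_r^+$ contains every target that has a path to $k$ with at most $q$ slow interior targets. To see this, use induction on $q$. If the path has slow interior targets, the first of them has a path to $k$ with at most $q-1$ slow interior targets. It therefore belongs to the set after the $q$-th logarithmic step. The interior targets preceding it, or preceding $k$ if there is no slow one, are fast. They belong to $S_r$, since $S_r$ contains its fast in-neighbors. The start of the path thus lies in $S_r^+$.

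For $q=b$, this would contradict (9). Hence there are at most $b$ logarithmic steps.

Next, a target in $\mathcal D_r$ has level at least $\theta_r/2\ge\theta_{r+1}$ on $I_r$, so it is not entered during $I_{r+1}$. It therefore belongs to no $\mathcal D_{r'}$ with $r'\ge r+2$. Consequently $\sum_rp_r\le2M$.

*Step 3: Bounding $X$.* Let $\beta_r=8\kappa K\mu(8p_r+2)^2\le Ce^{8p_r}$. By Step 2, $\prod_r\beta_r\le e^{CM}$. By (8), we have $X\le\beta_0\ell_0$ and

$$\ell_r\le\begin{cases}\beta_{r+1}\ell_{r+1}&\text{for a linear step,}\\ \exp(\beta_{r+1}\ell_{r+1})&\text{for a logarithmic step.}\end{cases}$$

For $\beta,y\ge1$, we have $\beta e^y\le e^{\beta y}$, so all the factors can be moved inside the exponentials. Since $\ell_R<\ell_*$,

$$X\le\exp^{(b)}\Big(\ell_*\prod_r\beta_r\Big)\le\exp^{(b+1)}(CM).$$

This proves the claim.

*Step 4: Conclusion.* Let $x_0=\max_ix_i(0)$. Suppose that the running maximum of the levels attains a value $X\ge2x_0$ at time $t$. Then $t\ge X/(2\mu)$, so the claim applies. All levels are therefore at most $\max\{2x_0,\exp^{(b+1)}(CM)\}$. Since $\Omega_i=e^{x_i-1}/\kappa$, this gives the second assertion.

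Finally, $\bar x=\limsup_t\max_ix_i(t)$ is now known to be finite. Applying the claim with $X=3\bar x/2$ at a suitable late time gives the first assertion. ∎

**Remark 2:** By Lemma 1(b), the unobserved periods of every target are bounded as well. If all $A_i$ are positive, one may enlarge $\kappa$ so that $b=0$. The bound is then doubly exponential, with $C$ depending on $\min_iA_i$. Theorem 2 shows that this dependence cannot be removed.

## VI. A Matching Lower Bound

**a) The Network:** Fix $H>1$ and $\kappa=\max\{2,H,1/(H-1)\}$. For integers $0\le b\le n$, let $m=2n+3b$, and take the directed cycle

$$c_1\to c_2\to\cdots\to c_m\to c_1 .$$

The $b$ targets $c_{2n+1},c_{2n+4},\dots,c_{2n+3b-2}$ have $A_i=\varepsilon\in[0,1/\kappa)$ and are slow. For every other $c_s$ with $n\le s<m$, add a *side target* $w_s$ and the edges $c_s\to w_s\to c_1$.

All targets except the slow ones have $A_i=1/2$, and $\rho_{ij}=Q_i=G_i=1$ throughout. The network is strongly connected and has $M=3n+5b$ targets. Every path from $c_1$ to $c_m$ crosses all the slow targets, so the depth is $b$.

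There is one agent, and $\Omega_i(0)\ge\Omega_{i,ss}$. Consecutive moves are between $1$ and $H$ time units apart, and $\Omega_i\ge1$ always. While a fast target is unobserved for time $\tau$, the quantity $\Omega_i+1$ is multiplied by $e^\tau$, and $\Omega_i$ by at least $e^\tau$.

By Theorem 1, the agent leaves every target infinitely often. A *gap* of a target is the time between two consecutive departures from it. A statement about *late* times or gaps is one that holds after some finite time.

**b) Upper Estimates:** To know how much a visit reduces a covariance, we first need upper estimates on the gaps.

**Lemma 7:** There is a number $\gamma=CM^6\ge HM$, independent of $\varepsilon$, with the following property. Let $(i,k)$ be an edge, and let the late gaps of $i$ be at most $U\ge1$. Then $x_k\le\gamma U/2$ at late times. The late gaps of $k$ are at most $\gamma U$ if $k$ is fast, and at most $e^{\gamma U}$ if $k$ is slow.

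*Proof:* For $y\ge8$, we have $F(y)/4\ge e^{y/4}$, and hence

$$F^l(y)\ge4\exp^{(l)}(y/4). \tag{10}$$

The proof of Theorem 1 bounds the upper limit of the levels by $\exp^{(b+1)}(CM)$. So there is an integer $\Lambda\le CM$ such that every late interval is $F^\Lambda(\theta)$-quiet for all $\theta\ge\theta_*$.

Suppose that $x_k(t)>\gamma U/2$ at a late time $t$. Set $\theta=\gamma U/(4K)$ and $W=[t-\theta/(4\mu),t]$. Then $x_k\ge K\theta$ on $W$. Lemma 5 gives a $\theta$-quiet subinterval of length at least $\gamma U/(CM^6)$. For a suitable constant in $\gamma$, this exceeds $U+8\kappa$. By Lemma 6, target $i$ then has a gap longer than $U$, a contradiction.

By Lemma 1(b), a late unobserved period of $k$ has length at most $\gamma U/2$ if $k$ is fast. If $k$ is slow, its length is at most $e^{\gamma U/2}$, since $Q_k=1$. Adding the dwell-time, which is below $H$, gives the bounds on the gaps. ∎

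Set $U_s=\gamma$ for $s\le n$. For $s\ge n$, set

$$U_{s+1}=\begin{cases}\gamma U_s&\text{if }c_{s+1}\text{ is fast,}\\ e^{\gamma U_s}&\text{if }c_{s+1}\text{ is slow.}\end{cases}$$

Each round trip from $c_1$ has at most $M$ moves and passes through $c_1,\dots,c_n$. By Lemma 7 and induction, the late gaps of $c_s$ are at most $U_s$, and late moves out of $c_s$ have height at most $\gamma U_s$. Lemma 3(b) then gives

$$\Omega_{c_s}\le K\gamma U_s\quad\text{at late departures from }c_s,\qquad s\ge2. \tag{11}$$

From now on, we assume $\varepsilon\le1/U_m$.

**c) Lower Estimates:** A fast target placed after a branch roughly doubles the gaps, while a slow one exponentiates them.

**Lemma 8:** Let $c_s$ have a side target, and let $c_{s+1}$ be fast. Suppose that any two consecutive late gaps of $c_s$ sum to at least $\lambda$. Then every late gap of $c_{s+1}$ is at least $\lambda-\log(\gamma U_{s+1})-C$.

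*Proof:* Let $d_-<d<d_+$ be consecutive late departure times from $c_s$, where the move at $d$ enters $c_{s+1}$. If the move at $d_+$ does not enter $c_{s+1}$, the next move that does so occurs no earlier than $d+\lambda$.

Suppose instead that the move at $d_+$ enters $c_{s+1}$. The side target $w_s$ has been unobserved since time $d_-+H$ at the latest. Lemma 4 and (11) give

$$e^{d_+-d_--H}\le\Omega_{w_s}(d_+)\le\Omega_{c_{s+1}}(d_+)\le2K\gamma U_{s+1}\,e^{d_+-d}.$$

Thus $d-d_-\le\log(\gamma U_{s+1})+C$, and so $d_+-d\ge\lambda-\log(\gamma U_{s+1})-C$.

In both cases, passing from the moves into $c_{s+1}$ to the moves out of it changes the gap by at most $H$. ∎

**Lemma 9:** Let $c_{s+1}$ be slow, and let the late gaps of $c_s$ be at least $L$. Then any two consecutive late gaps of $c_{s+2}$ sum to at least $e^L/C-\gamma U_s-H$.

*Proof:* Write $g=c_{s+1}$. Its only out-neighbor is $c_{s+2}$. Let $d_0<d_1<d_2$ be consecutive late departure times from $g$.

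After $d_0$, the agent visits $c_{s+2}$. By (11), it leaves that target at level at most $\log(\gamma U_{s+2})+C\le C\gamma U_s$. The move out of $g$ at $d_1$ therefore has height at most $C\gamma U_s+\mu(d_1-d_0)$. The preceding move into $g$ has height at most $\gamma U_s$. By Lemma 3(b),

$$\Omega_g(d_1)\le C(\gamma U_s+d_1-d_0).$$

Let $d\in(d_1,d_2)$ be the time of the next move into $g$. Since $\varepsilon(d-d_1)\le\varepsilon U_m\le1$, equation (1) gives

$$\Omega_g(d)\le e^2\big(\Omega_g(d_1)+d-d_1\big)\le C(\gamma U_s+d_2-d_0).$$

On the other hand, $w_s$ has been unobserved for at least $L-H$ time units at time $d$. By Lemma 4, $\Omega_g(d)\ge\Omega_{w_s}(d)\ge e^{L-H}$. Hence $d_2-d_0\ge e^L/C-\gamma U_s$. The corresponding two gaps of $c_{s+2}$ sum to at least $d_2-d_0-H$. ∎

**Theorem 2:** For every $H>1$, there is an $n_0$ such that the following holds for all $n\ge n_0$ and $0\le b\le n$. On the network above, with any $\varepsilon\in[0,1/U_m]$, every single-agent RHC trajectory with $\Omega_i(0)\ge\Omega_{i,ss}$ satisfies

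$$\liminf_{T\to\infty}J_T\ge\exp^{(b+2)}(M/24).$$

On the same network, a fixed periodic schedule achieves $\limsup_{T\to\infty}J_T\le e^{CM^2}$.

*Proof:* Since $M\le8n$, we have $\log\gamma=O(\log n)$.

We first show that the late gaps of $c_{n+q}$ are at least $n(3/2)^q$ for $0\le q\le n$. For $q=0$, this holds because every round trip has at least $n$ moves. For $q<n$, we have $U_{n+q+1}=\gamma^{q+2}$. Lemma 8 then bounds the late gaps of $c_{n+q+1}$ from below by

$$2n(3/2)^q-(q+3)\log\gamma-C\ge n(3/2)^{q+1},$$

provided that $n_0$ is large.

Set $L_{2n}=n(3/2)^n$ and $L_{s+3}=F(L_s)$. We prove by induction, for $s=2n,2n+3,\dots,m$, that the late gaps of $c_s$ are at least $L_s$ and that

$$\log(\gamma U_s)\le L_s/4. \tag{12}$$

Both statements hold for $s=2n$, since $\gamma U_{2n}=\gamma^{n+2}$.

Assume that they hold for some $s<m$. We have $U_{s+3}=\gamma^2e^{\gamma U_s}$, so

$$\log(\gamma U_{s+3})\le4\gamma U_s\le4e^{L_s/4}\le L_{s+3}/4 .$$

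This is (12) for $s+3$. Now apply Lemma 9, followed by Lemma 8 at $c_{s+2}$. The late gaps of $c_{s+3}$ are at least

$$e^{L_s}/C-5e^{L_s/4}-C\ge e^{L_s/2}=L_{s+3}.$$

Both displays use only that $L_s\ge n_0$ is large. This completes the induction.

By (10), and since $L_{2n}/4\ge e^{n/3}$, we obtain $L_m/4\ge\exp^{(b+1)}(n/3)$. The target $c_m$ is fast. Over a late gap of length $\tau\ge L_m$, the integral of its covariance is at least

$$e^{\tau-H}-1\ge\tau e^{\tau/4}\ge\tau e^{L_m/4}.$$

Its gaps are bounded, so $\liminf_TJ_T\ge e^{L_m/4}\ge\exp^{(b+2)}(n/3)$. The first assertion follows from $n\ge M/8$.

For the second, repeat a closed walk of at most $M^2$ edges through all targets, dwelling for one time unit at each stop. By Lemma 1(a) and (c), all levels are eventually at most $C+2\mu M^2$. ∎

**Remark 3:** For $b=0$, all targets in this network are identical, and the error is already doubly exponential. For $b=n$, the tower has height $M/8+2$. The result holds from every admissible initial condition and for every way of breaking ties. It covers exact random walks ($\varepsilon=0$) as well as sufficiently small positive $\varepsilon$.

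## VII. Conclusion

For scalar targets that are not asymptotically stable, event-driven RHC with a fixed horizon bound exceeding every travel time never loses a target on a strongly connected network, whatever the number of agents. Its worst-case error, however, is a tower of exponentials whose height is two more than the number of unavoidable slow targets. The cause is the logarithmic reward in the local objective, which lets each slow target exponentiate the revisit times of everything behind it.

The upper bound applies to undirected networks, but the lower bound uses one-way edges. Whether such towers occur on undirected networks remains open, as does the behavior under a horizon bound that grows with the mission length.
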